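# CORNER VALUES OF SADDLE-FUNCTIONS AND THE MINIMAX GAP

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $P\subset R^m$ and $Q\subset R^n$ be non-empty open convex sets with non-empty boundaries $X$ and $Y$. We denote by $\mathcal S$ the set of real-valued functions $K(x,y)$ on $P\times Q$ which are concave in $x$ and convex in $y$. Fix $\bar x\in P$ and $\bar y\in Q$, and put $x_\lambda=(1-\lambda)x+\lambda\bar x$, $y_\mu=(1-\mu)y+\mu\bar y$. The *lower* and *upper closures* of $K\in\mathcal S$ are the extended-real-valued functions on $\operatorname{cl}P\times\operatorname{cl}Q$ given by

$$
\underline K(x,y)=\lim_{\mu\downarrow0}\lim_{\lambda\downarrow0}K(x_\lambda,y_\mu),\qquad
\overline K(x,y)=\lim_{\lambda\downarrow0}\lim_{\mu\downarrow0}K(x_\lambda,y_\mu).
\tag{1.1}
$$

Rockafellar [6] proved that $\underline K\le\overline K$, with equality outside the *corner* $X\times Y$. We call $\{\underline K<\overline K\}$ the *gap set* of $K$. For his example $x^y$ on the unit square, the gap set consists of the origin.

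The corner is important because of the conjugacy correspondence of [6]. For a closed proper saddle-function $L$ on $R^m\times R^n$, consider the lower and upper saddle-values of its linear perturbations,

$$
\begin{aligned}
\underline\omega_L(x,y)&=\sup_u\inf_v\,\{L(u,v)-x\cdot u-y\cdot v\},\\
\overline\omega_L(x,y)&=\inf_v\sup_u\,\{L(u,v)-x\cdot u-y\cdot v\}.
\end{aligned}
\tag{1.2}
$$

These are $-\overline K$ and $-\underline K$ for a function $K$ of the above kind, defined on a product of relatively open convex sets, and every $K$ arises in this way. Whenever the two values differ and one of them is finite, $(x,y)$ lies in the corner. This locates the failures of the minimax equality, but it does not say what they can look like. We ask which pairs of functions on the corner are the two closures of one saddle-function.

We show first, for arbitrary $P$ and $Q$, that the inequality $\underline K\le\overline K$ is the only relation between the two closures there. *If $A,B\in\mathcal S$ and $\underline A\le\overline B$ on the corner, then some $K\in\mathcal S$ has $\underline K=\underline A$ and $\overline K=\overline B$ on the corner.* The proof rests on a category theorem, by which most of the functions lying between two given members of $\mathcal S$ have the widest possible gap at all corner points at once.

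For bounded $P$ and $Q$ we answer the question completely (Theorem 3). Apart from the evident conditions of order, convexity and properness, there is just one requirement. Each set $\{\underline K>c\}$ must be a countable union of rectangles of the form closed $\times$ open, and each set $\{\overline K<c\}$ a countable union of rectangles of the form open $\times$ closed. In particular, *if $P$ and $Q$ are bounded and strictly convex, any two separately continuous real functions $f\le g$ on the corner are the closures of a saddle-function.* We also determine all gap sets for such domains, and the gap sets of bounded functions on products of polytopes. Some Borel sets of very low class are excluded. On a product of two discs the gap can occur exactly when the angle between $x$ and $y$ is a rational multiple of $\pi$, but it cannot occur exactly when the angle is an irrational multiple.

The opposite problem, that of removing the gap, also has an exact solution. *If $P$, $Q$ and $K$ are bounded, the uniform distance from $K$ to the saddle-functions with empty gap set is attained, and equals $\frac12\sup(\overline K-\underline K)$.*

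In § 7 these facts are translated into statements about (1.2). One of them is a converse of the minimax criterion of [6], valid for all closed proper saddle-functions with a finite saddle-value. The minimax equality persists under all uniformly small perturbations only in the cases covered by that criterion.

The closest earlier work known to us, after [6] and its development in [8, §§ 34–37], concerns duality gaps of convex programs, which correspond to minimax gaps by [7]. Jeyakumar and Li [2] characterize the programs which have no gap under any linear change of the objective. Ioffe and Lucchetti [1] show that a fixed program is well posed for most linear changes of the objective and the right-hand side. In our category theorem the function varies instead, while the perturbation stays in the corner. For semidefinite programs, Pataki [5] constructs and analyses instances with a gap, and Tsuchiya, Lourenço, Muramatsu and Okuno [10] study the limits obtained on approaching a single corner point from different directions. We know of no earlier treatment of the problem of prescribing the two values, or of removing their difference, on the whole corner.

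## 2. Closures and hulls.

Convexity of an extended-real-valued function means convexity of its epigraph, and similarly for concavity. We write u.s.c. and l.s.c. for upper and lower semi-continuous. Every statement below has a *dual*, obtained by changing signs and exchanging the roles of $x$ and $y$.

We use the following facts from [6, Lemma 4 and Theorem 1]. The limits (1.1) exist and do not depend on $\bar x$ and $\bar y$. Both closures are concave in $x$ and convex in $y$. Their common value outside the corner will again be written $K(x,y)$. For each $x\in\operatorname{cl}P$, the function $\underline K(x,\cdot)$ is either identically $-\infty$, or else l.s.c., finite on $Q$ and nowhere $-\infty$. The dual statement holds for $\overline K(\cdot,y)$. In particular $K(\cdot,y)$ is u.s.c. on $\operatorname{cl}P$ when $y\in Q$. By (1.1), the values of $K$ on $X\times Q$ determine $\underline K$ on the corner, and its values on $P\times Y$ determine $\overline K$ there.

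A finite concave-convex function on a product of relatively open convex sets is continuous [8, Theorem 35.1]. The functions

$$
d(x)=\operatorname{dist}(x,X),\qquad e(y)=\operatorname{dist}(y,Y)
$$

are continuous and concave on $\operatorname{cl}P$ and $\operatorname{cl}Q$, respectively.

If $\varphi(x,y)$ is defined for $x$ in a subset $S$ of $\operatorname{cl}P$, its concave hull in $x$ is

$$
(\operatorname{cav}\varphi)(x,y)=\sup\sum_i\lambda_i\varphi(x_i,y),\qquad x\in\operatorname{cl}P.
\tag{2.1}
$$

The supremum is over all representations of $x$ as a convex combination $\sum\lambda_ix_i$ with $\lambda_i>0$, $x_i\in S$ and $\varphi(x_i,y)>-\infty$. It is $-\infty$ if there are none. The convex hull in $y$, written $\operatorname{vex}\varphi$, is defined dually.

Suppose that each $\varphi(x,\cdot)$ is either identically $-\infty$ or nowhere $-\infty$. Then the representations admitted in (2.1) do not depend on $y$. Hence *convexity in $y$ and lower semi-continuity in $y$ each pass from $\varphi$ to $\operatorname{cav}\varphi$.* This use of the two hulls is familiar from the theory of repeated games; see [4].

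Each $x\in\operatorname{cl}P$ lies in the relative interior of a unique face $F_x$ of $\operatorname{cl}P$. This face is closed, it contains all the points $x_i$ occurring in (2.1), and it is contained in $X$ when $x\in X$ [8, § 18]. The corresponding face of $\operatorname{cl}Q$ is denoted by $G_y$.

**LEMMA 1.** *Let $P$ be bounded, and let $\varphi$ be a function on $\operatorname{cl}P$.*

(a) *If $\varphi$ is u.s.c. and nowhere $+\infty$, the same is true of $\operatorname{cav}\varphi$.*

(b) *If $\varphi$ is concave on every line segment in $X$, then $\operatorname{cav}\varphi=\varphi$ on $X$.*

**PROOF.** By Carathéodory's theorem, $m+2$ terms suffice in (2.1). Allow zero coefficients, with $0\cdot(-\infty)=0$. In case (a) $\varphi$ is bounded above, so $\sum\lambda_i\varphi(x_i)$ is an u.s.c. function on the compact set of all systems $(\lambda_i,x_i)$. Its maximum over the systems with barycentre $x$ is therefore u.s.c. in $x$. In case (b), $\varphi$ is concave on $F_x$ for every $x\in X$, and the assertion follows.

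**LEMMA 2.** *Let $P$ and $Q$ be bounded, and let $K\in\mathcal S$. There are functions $f_k\uparrow\underline K$ and $g_k\downarrow\overline K$ on $\operatorname{cl}P\times\operatorname{cl}Q$ which are concave and u.s.c. in $x$, and convex and l.s.c. in $y$. They can be taken bounded if $K$ is bounded.*

**PROOF.** Put

$$
f_k(x,y)=\inf_{z\in Q}\,\{K(x,z)+k|y-z|\}.
$$

As a function of $x$, this is an infimum of u.s.c. concave functions. If $\underline K(x,\cdot)\equiv-\infty$, then $f_k(x,\cdot)\equiv-\infty$. Otherwise, by (1.1), the infimum equals that of $\underline K(x,z)+k|y-z|$ over $z\in\operatorname{cl}Q$. Thus $f_k(x,\cdot)$ is the usual Lipschitz regularization of a proper l.s.c. convex function on a compact set. It is convex and continuous, and it increases to $\underline K(x,\cdot)$. The functions $g_k$ are defined dually.

## 3. Independence of the two closures.

In this section $P$, $Q$ and the functions considered may all be unbounded. For $K_0\le K_1$ in $\mathcal S$, let $[K_0,K_1]$ be the set of $K\in\mathcal S$ with $K_0\le K\le K_1$. We give it the topology of uniform convergence on compact subsets of $P\times Q$. It is closed in the space of continuous functions, and hence is completely metrizable.

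**THEOREM 1.** *Let $K_0\le K_1$ belong to $\mathcal S$. The functions $K$ such that*

$$
K=K_0\ \text{ on } X\times Q,\qquad K=K_1\ \text{ on } P\times Y
\tag{3.1}
$$

*form a dense $G_\delta$ in $[K_0,K_1]$. Each of them satisfies $\underline K=\underline K_0$ and $\overline K=\overline K_1$ throughout the corner.*

**PROOF.** Write $I=[K_0,K_1]$. For $z\in Q$, let $I_z$ be the set of $K\in I$ such that $K(\cdot,z)=K_0(\cdot,z)$ on $X$. We show that $I_z$ is a dense $G_\delta$.

By concavity, for $x\in X$,

$$
K(x,z)=\inf_{0<\lambda<1}\frac{K(x_\lambda,z)-\lambda K(\bar x,z)}{1-\lambda}.
$$

Each quotient is continuous in $(K,x)\in I\times X$, so $K(x,z)$ is jointly u.s.c. in $K$ and $x$. For compact $E\subset X$ and real $c$, the set

$$
\{K\in I\mid K(x,z)<c\ \text{ for all } x\in E\}
\tag{3.2}
$$

is therefore open. Let $c$ run through the rationals, and $E$ through the intersections of $X$ with closed balls of rational centre and radius. Since $K_0(\cdot,z)$ is u.s.c., and $K\ge K_0$ for all $K\in I$, the set $I_z$ is the intersection of those sets (3.2) which contain $K_0$. Thus it is a $G_\delta$.

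Now take any $K\in I$. For $j=1,2,\dots$, define $\varphi_j$ on $P\times Q$ by

$$
\varphi_j(x,y)=K(x,y)\quad(y\ne z),\qquad
\varphi_j(x,z)=\min\{K(x,z),\,K_0(x,z)+j\,d(x)\}.
$$

This function is concave in $x$ for every $y$, and $K_0\le\varphi_j\le K$. Hence $\operatorname{vex}\varphi_j$ is concave-convex and lies between $K_0$ and $K$. It belongs to $I_z$, because its value at $(x,z)$ is at most $K_0(x,z)+j\,d(x)$. On any compact subset of $P$ we have $\varphi_j(\cdot,z)=K(\cdot,z)$ for large $j$. For $x$ in that subset it follows that $(\operatorname{vex}\varphi_j)(x,\cdot)=K(x,\cdot)$. Thus $\operatorname{vex}\varphi_j\to K$, and $I_z$ is dense.

For $x\in X$, the function $K(x,\cdot)$ on $Q$ is either identically $-\infty$ or finite and continuous. The first condition in (3.1) therefore says that $K\in I_z$ for all $z$ in a countable dense subset of $Q$. By Baire's theorem it defines a dense $G_\delta$. The second condition is dual to the first, and the two sets intersect in a dense $G_\delta$. The last assertion follows from (1.1).

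**COROLLARY.** *In the sense of category, most $K\in\mathcal S$ with $0\le K\le1$ have $\underline K=0$ and $\overline K=1$ at every corner point.*

The next theorem requires no inequality between the given functions in the interior.

**THEOREM 2.** *Let $A,B\in\mathcal S$. In order that some $K\in\mathcal S$ satisfy*

$$
K=A\ \text{ on } X\times Q,\qquad K=B\ \text{ on } P\times Y,
$$

*it is necessary and sufficient that $\underline A\le\overline B$ on $X\times Y$. Such a $K$ has $\underline K=\underline A$ and $\overline K=\overline B$ on the corner. If $P$ and $Q$ are bounded, and $A$ and $B$ have their values in a compact interval, then $K$ can be chosen with values in that interval.*

**PROOF.** The assertion about the closures follows from (1.1), and it implies the necessity. For the sufficiency we construct $K_0\le K_1$ in $\mathcal S$ with $K_0=A$ on $X\times Q$ and $K_1=B$ on $P\times Y$. Theorem 1 then gives $K$.

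Let $X_0$ be the set of $x\in X$ for which $A(x,\cdot)$ is finite on $Q$. Let $Y_0$ be the set of $y\in Y$ for which $B(\cdot,y)$ is finite on $P$. Choose dense sequences of distinct points $p_i\in P$ and $q_j\in Q$, and put

$$
S=X_0\cup\{p_1,p_2,\dots\},\qquad T=Y_0\cup\{q_1,q_2,\dots\}.
$$

For an affine function $a$ write $\|a\|=|a(0)|+|\nabla a|$. Let $a_i$ be an affine minorant of $B(p_i,\cdot)$. Define $\varphi$ on $S\times\operatorname{cl}Q$ by

$$
\varphi(x,y)=\underline A(x,y)\quad(x\in X_0),\qquad
\varphi(p_i,y)=a_i(y)-i\,(1+|p_i|+\|a_i\|).
$$

Let $K_0$ be the restriction of $\operatorname{cav}\varphi$ to $P\times Q$. It is concave-convex, and it is nowhere $-\infty$ because the convex hull of $S$ contains $P$.

Fix $y\in Q$, and let $b$ be any affine majorant of $A(\cdot,y)$. The inequality $\varphi(x,y)\le b(x)$ holds on $X_0$ and at all but finitely many of the $p_i$. For a suitable $M\ge 0$ we therefore have $\varphi(\cdot,y)\le b+Md$ on $S$. The right side is concave, so

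$$
K_0(\cdot,y)\le b+Md\quad\text{on } P.
$$

Thus $K_0\in\mathcal S$, and $K_0(\cdot,y)\le b$ on $X$. Taking the infimum over $b$ gives $K_0\le A$ on $X\times Q$. The reverse inequality is trivial for $x\notin X_0$. For $x\in X_0$ it follows on letting $\lambda\downarrow0$ in

$$
K_0(x_\lambda,y)\ge(1-\lambda)A(x,y)+\lambda K_0(\bar x,y).
$$

Next let $b_j$ be an affine majorant of $K_0(\cdot,q_j)$, and define $\psi$ on $\operatorname{cl}P\times T$ by

$$
\psi(x,y)=\overline B(x,y)\quad(y\in Y_0),\qquad
\psi(x,q_j)=b_j(x)+j\,(1+|q_j|+\|b_j\|).
$$

The preceding argument did not use the particular choice of the $a_i$. Its dual shows that the restriction $K_1$ of $\operatorname{vex}\psi$ belongs to $\mathcal S$, and that $K_1=B$ on $P\times Y$.

We have $-\infty<\varphi\le\psi<+\infty$ on $S\times T$. Indeed, the middle inequality holds on $X_0\times Y_0$ by hypothesis, on $\{p_i\}\times Y_0$ by the choice of $a_i$, and on $S\times\{q_j\}$ by the choice of $b_j$. Let $x=\sum\lambda_ix_i\in P$ and $y=\sum\mu_jy_j\in Q$ be convex combinations of points of $S$ and $T$. Since $\varphi$ is convex in $y$ and $\psi$ is concave in $x$,

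$$
\sum_i\lambda_i\varphi(x_i,y)\le\sum_{i,j}\lambda_i\mu_j\varphi(x_i,y_j)
\le\sum_{i,j}\lambda_i\mu_j\psi(x_i,y_j)\le\sum_j\mu_j\psi(x,y_j).
$$

Hence $K_0\le K_1$, as required.

Finally, let $P$ and $Q$ be bounded, and let $A$ and $B$ have values in $[\alpha,\beta]$. Then $X_0=X$ and $Y_0=Y$, and the convex hulls of these sets already contain $P$ and $Q$. The points $p_i$ and $q_j$ can be omitted, and the construction gives $\alpha\le K_0\le K_1\le\beta$.

## 4. Prescribed corner values.

In §§ 4–6 the sets $P$ and $Q$ are bounded, so that $X$ and $Y$ are compact. "Open" and "closed" will refer to the topologies of $X$ and $Y$.

Let $\mathcal L$ be the class of countable unions of rectangles in $X\times Y$ whose first side is closed and whose second side is open. Let $\mathcal U$ be the corresponding class with first side open and second side closed. Both classes contain all open subsets of $X\times Y$, and both are closed under countable unions and finite intersections.

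**LEMMA 3.** *If a function $f$ on $X\times Y$ is u.s.c. in $x$ and l.s.c. in $y$, then $\{f>c\}\in\mathcal L$ and $\{f<c\}\in\mathcal U$ for every real $c$.*

**PROOF.** The set $\{f>c\}$ is the union of the rectangles

$$
\{x\mid f(x,y)\ge c'\ \text{ for all } y\in V\}\times V,
$$

where $c'>c$ is rational and $V$ runs through a countable base of $Y$. Their first sides are closed. The other assertion is dual.

**THEOREM 3.** *Let $P$ and $Q$ be bounded, and let $f$ and $g$ be extended-real-valued functions on $X\times Y$. There exists $K\in\mathcal S$ with $\underline K=f$ and $\overline K=g$ on $X\times Y$ if and only if the following conditions hold:*

(a) $f\le g$;

(b) *$f$ and $g$ are concave in $x$ on every segment in $X$, and convex in $y$ on every segment in $Y$;*

(c) *each $f(x,\cdot)$ is either identically $-\infty$ or nowhere $-\infty$, and each $g(\cdot,y)$ is either identically $+\infty$ or nowhere $+\infty$;*

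(d) *$\{f>c\}\in\mathcal L$ and $\{g<c\}\in\mathcal U$ for every real $c$.*

*If $f$ and $g$ have their values in a compact real interval, $K$ can be chosen with values in that interval.*

**PROOF.** The necessity of (a), (b) and (c) was recalled above. That of (d) follows from Lemmas 2 and 3, since $\{\underline K>c\}=\bigcup_k\{f_k>c\}$ and $\{\overline K<c\}=\bigcup_k\{g_k<c\}$.

Assume the four conditions. We shall find $A\in\mathcal S$ with $\underline A=f$ on the corner. Dually there is $B\in\mathcal S$ with $\overline B=g$ there, and Theorem 2 completes the proof.

Let $a$ be an affine function of $y$. The set

$$
\{(x,y)\mid f(x,y)>a(y)\}=\bigcup_{c\ \mathrm{rational}}\{f>c\}\cap\bigl(X\times\{a<c\}\bigr)
$$

belongs to $\mathcal L$. Write it as $\bigcup_i E^i\times V^i$, with $E^i$ closed and $V^i$ open. By the compactness of $Y$, the set

$$
N_a=\{x\in X\mid f(x,y)>a(y)\ \text{ for all } y\in Y\}
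$$

is the union of the sets $\bigcap_{i\in J}E^i$, taken over the finite $J$ for which the $V^i$, $i\in J$, cover $Y$. Thus $N_a$ is an $F_\sigma$.

Suppose $f(x,\cdot)$ is not identically $-\infty$. It is then nowhere $-\infty$ by (c), and l.s.c. by (d). Extend it by $+\infty$ on $Q$. By (b) and the dual of Lemma 1, its convex hull is l.s.c. on $\operatorname{cl}Q$, nowhere $-\infty$, and equal to $f(x,\cdot)$ on $Y$. So $f(x,\cdot)$ is the supremum of its affine minorants. Since $Y$ is bounded, it is enough to use strict minorants with rational coefficients.

Decompose each $N_a$, for $a$ with rational coefficients, into countably many closed sets. We obtain a sequence of closed sets $E_k\subset X$, possibly empty, and affine functions $a_k$, such that

$$
f(x,y)=\sup\{a_k(y)\mid x\in E_k\}\qquad\text{on } X\times Y,
\tag{4.1}
$$

where the supremum of the empty set is $-\infty$.

Put $r_k=k\,(1+\max_{\operatorname{cl}Q}|a_k|)$, and define $\varphi$ on $\operatorname{cl}P\times\operatorname{cl}Q$ by

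$$
\varphi(x,y)=
\begin{cases}
\sup\{a_k(y)-r_k\,e(y)\mid x\in E_k\}&\text{if } x\in X,\\
-1/d(x)&\text{if } x\in P.
\end{cases}
\tag{4.2}
$$

Each $\varphi(x,\cdot)$ is either identically $-\infty$, or convex, l.s.c. and nowhere $-\infty$. On the corner $\varphi=f$, by (4.1).

For fixed $y\in Q$ we have $a_k(y)-r_ke(y)\to-\infty$. Hence $\varphi(\cdot,y)$ is nowhere $+\infty$, and for real $c$ the set $\{x\mid\varphi(x,y)\ge c\}$ is the union of finitely many $E_k$ and a compact subset of $P$. Thus $\varphi(\cdot,y)$ is u.s.c.

Let $\Phi=\operatorname{cav}\varphi$. By § 2, this function is concave-convex, finite on $P\times Q$, u.s.c. in $x$ when $y\in Q$, and equal to $f$ on the corner. Moreover, each $\Phi(x,\cdot)$ is either identically $-\infty$, or proper, l.s.c. and finite on $Q$. A proper l.s.c. convex function is recovered from its interior values by limits along segments, and the same holds for a proper u.s.c. concave function. Therefore the restriction $A$ of $\Phi$ to $P\times Q$ satisfies $\underline A=\Phi$, by (1.1). In particular $\underline A=f$ on the corner.

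Suppose finally that $\alpha\le f\le g\le\beta$ with $\alpha,\beta$ real. Whenever $E_k\ne\emptyset$ we have $a_k\le\beta$ on $Y$, and hence on $\operatorname{cl}Q$. Replace the first line of (4.2) by its maximum with $\alpha$, and the second line by $\alpha$. The same argument gives $\alpha\le A\le\beta$, and dually $\alpha\le B\le\beta$. Now apply the last assertion of Theorem 2.

We call $P$ *strictly convex* if its boundary contains no segment. Condition (b) is vacuous when both sets are strictly convex, so Lemma 3 gives the following.

**COROLLARY.** *Let $P$ and $Q$ be bounded and strictly convex. Any two real functions $f\le g$ on $X\times Y$ which are u.s.c. in $x$ and l.s.c. in $y$ are the corner values of the closures of some $K\in\mathcal S$. This applies in particular to separately continuous functions.*

**REMARK.** Condition (d) cannot be tested on sections alone. Let $P=Q$ be a disc, and let $N$ be a non-Borel subset of the diagonal of $X\times Y$. Take $f=-1_N$ and $g=0$. Conditions (a), (b) and (c) hold, and each section of $f$ is a section of a jointly l.s.c. function. But $f$ is not a Borel function, so (d) fails.

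## 5. Gap sets.

**THEOREM 4.** *Let $P$ and $Q$ be bounded and strictly convex. A set $\Gamma\subset X\times Y$ is the gap set of some $K\in\mathcal S$ if and only if*

$$
(X\times Y)\setminus\Gamma=\bigcap_{j=1}^\infty\bigcup_{k=1}^\infty R_{jk},
\tag{5.1}
$$

*where each $R_{jk}$ is a rectangle with one side open and the other closed. In that case one can take $0\le K\le1$.*

**PROOF.** The subset of the corner where $\underline K=\overline K$ is the intersection of the sets

$$
\{\underline K>c\}\cup\{\overline K<c'\},\qquad c<c'\ \text{ rational}.
$$

By Theorem 3(d), it has the form (5.1).

For the converse, consider first a single union $W=\bigcup_k(R_k\cup R_k')$, where $R_k$ is closed $\times$ open and $R_k'$ is open $\times$ closed. Empty rectangles are allowed. The complement of $R_k'$ belongs to $\mathcal L$, and the complement of $R_k$ belongs to $\mathcal U$. We can therefore use the classical reduction argument of descriptive set theory. The sets

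$$
W'=\bigcup_k\Bigl(R_k\setminus\bigcup_{i<k}R_i'\Bigr)\in\mathcal L,\qquad
W''=\bigcup_k\Bigl(R_k'\setminus\bigcup_{i\le k}R_i\Bigr)\in\mathcal U
$$

are disjoint and have union $W$. The functions $f=1_{W'}$ and $g=1-1_{W''}$ satisfy the conditions of Theorem 3, and they agree exactly on $W$. So the complement of $W$ is the gap set of a member of $\mathcal S$ with values in $[0,1]$.

Let $K_j$ be such a function for the $j$th union in (5.1), and put $K=\sum2^{-j}K_j$. By uniform convergence the limits (1.1) can be taken term by term. The gap set of $K$ is thus the union of the gap sets of the $K_j$, which is $\Gamma$.

**COROLLARY 1.** *Let $P$ and $Q$ be bounded and strictly convex. Every gap set is a $G_{\delta\sigma}$. Every $F_\sigma$ in $X\times Y$ is a gap set, and so is the product of any $G_{\delta\sigma}$ in $X$ with any $G_{\delta\sigma}$ in $Y$.*

**PROOF.** The rectangles in (5.1) are $F_\sigma$ sets, which gives the first assertion. Countable unions of gap sets are gap sets, so it remains to consider a closed set and a product of two $G_\delta$ sets. The complement of the former belongs to $\mathcal L$. The complement of the latter is a countable union of rectangles $E\times Y$ and $X\times E'$, with $E$ and $E'$ closed.

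The next result shows that, nevertheless, not every $G_\delta$ is a gap set.

**COROLLARY 2.** *Let $P$ and $Q$ be open unit discs, and identify $X$ and $Y$ with the group $R/2\pi Z$. For a subset $\Theta$ of this group, $\{(s,t)\mid s-t\in\Theta\}$ is a gap set if and only if $\Theta$ is an $F_\sigma$.*

**PROOF.** The sufficiency follows from Corollary 1. For the necessity we use the continuity of convolutions, as in Steinhaus's theorem on difference sets. By (5.1), the complement of the gap set is the intersection of a decreasing sequence of sets $W_j$, each a countable union of Borel rectangles. Let $w_j(\theta)$ be the normalized Lebesgue measure of $\{t\mid(t+\theta,t)\in W_j\}$.

For one rectangle, the analogous function of $\theta$ is a convolution of two indicator functions, and hence is continuous. A finite union of Borel rectangles is a finite disjoint union of such rectangles. It follows that $w_j$ is an increasing limit of continuous functions, and so is l.s.c.

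If $\theta\notin\Theta$, then $w_j(\theta)=1$ for all $j$. If $\theta\in\Theta$, then $w_j(\theta)\to0$. The complement of $\Theta$ is therefore the $G_\delta$ set $\bigcap_j\{w_j>\frac12\}$.

For polytopes the answer is governed by the faces.

**THEOREM 5.** *Let $\operatorname{cl}P$ and $\operatorname{cl}Q$ be polytopes. A set $\Gamma\subset X\times Y$ is the gap set of a bounded $K\in\mathcal S$ if and only if $\Gamma\cap(\operatorname{ri}F\times\operatorname{ri}G)$ is open in $\operatorname{ri}F\times\operatorname{ri}G$ for all proper faces $F$ of $\operatorname{cl}P$ and $G$ of $\operatorname{cl}Q$.*

**PROOF.** If $K$ is bounded, its closures are finite and concave-convex on $\operatorname{ri}F\times\operatorname{ri}G$, and hence continuous there. This proves the necessity.

The gap set of a finite sum of bounded members of $\mathcal S$ is the union of their gap sets. For the sufficiency we may therefore suppose that $\Gamma$ is an open subset of one product $\operatorname{ri}F\times\operatorname{ri}G$. Choose a $C^\infty$ function $b$ on $R^m\times R^n$ whose zero set is the closed set $(F\times G)\setminus\Gamma$. Choose affine functions $s(x)$ and $t(y)$, non-negative on the two polytopes and vanishing there exactly on $F$ and $G$. Put $w=s/(s+t)$.

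Let primes denote differentiation along a unit direction in the $x$-space. On $P\times Q$,

$$
w''=-\frac{2t\,s'^2}{(s+t)^3}\le-2w'^2,
$$

and hence

$$
(b^2w)''\le|(b^2)''|+4bb'w'-2b^2w'^2\le|(b^2)''|+2b'^2 .
$$

Along a unit direction in the $y$-space we have $w''\ge2w'^2$, and in the same way $(b^2w)''\ge-|(b^2)''|-2b'^2$. Consequently

$$
K=b^2w+M(|y|^2-|x|^2)
$$

is a bounded member of $\mathcal S$ for large $M$. The function $w$ is continuous on $\operatorname{cl}P\times\operatorname{cl}Q$ outside $F\times G$, and on $F\times G$ its two iterated limits are $0$ and $1$. Thus $\overline K-\underline K=b^2\,1_{F\times G}$, which is positive exactly on $\Gamma$.

## 6. Closing the gap.

Following the terminology of [6], we call a bounded function on $\operatorname{cl}P\times\operatorname{cl}Q$ *completely closed* if it is concave and u.s.c. in $x$, and convex and l.s.c. in $y$. By § 2, a bounded $K\in\mathcal S$ has empty gap set if and only if it is the restriction of such a function.

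Theorem 1 produces the widest gap available in an interval $[K_0,K_1]$. We now determine when the interval contains a function with no gap. The result resembles the insertion theorem of Katětov [3] and Tong [9], and the interlacing of two monotone sequences is borrowed from the proof of that theorem. Here, however, pointwise maxima and minima are not saddle-functions. We replace them by hulls, and control the hulls one face at a time.

**THEOREM 6.** *Let $P$ and $Q$ be bounded, and let $K_0,K_1\in\mathcal S$ be bounded. There is a completely closed function $H$ with $K_0\le H\le K_1$ on $P\times Q$ if and only if*

$$
\overline K_0\le\underline K_1\quad\text{on }\operatorname{cl}P\times\operatorname{cl}Q.
\tag{6.1}
$$

**PROOF.** If $H$ exists, passage to the limits (1.1) gives $\overline K_0\le H\le\underline K_1$.

Assume (6.1), and write $g=\overline K_0$ and $f=\underline K_1$, so that $g\le f$. By Lemma 2 there are completely closed functions $g_k\downarrow g$ and $f_k\uparrow f$. Put

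$$
\varphi_k=\operatorname{vex}\min\{f_k,g_k\},\qquad
H_k=\operatorname{cav}\max\{\varphi_1,\dots,\varphi_k\}.
$$

The minimum of $f_k$ and $g_k$ is concave and u.s.c. in $x$, and l.s.c. in $y$. By the duals of the results of § 2, $\varphi_k$ is completely closed. In the same way $H_k$ is completely closed. The sequence $H_k$ increases, and $H_k\le f$ because $f$ is concave in $x$ and majorizes every $\varphi_i$. Its limit $H$ is therefore bounded, concave-convex and l.s.c. in $y$, and $H\le f$.

We show next that $H\ge g$. Fix $(x,y)$ and $\varepsilon>0$. Since $y\in\operatorname{ri}G_y$, there is an affine function $a$ with

$$
a\le g(x,\cdot)\ \text{ on } G_y,\qquad a(y)=g(x,y).
$$

The sets $\{z\in G_y\mid f_k(x,z)>a(z)-\varepsilon\}$ are open in $G_y$ and increase with $k$. They cover $G_y$, because $f\ge g$. By compactness one of them is all of $G_y$. For that $k$ we have $\min\{f_k,g_k\}(x,\cdot)\ge a-\varepsilon$ on $G_y$. Only points of $G_y$ enter into the convex hull at $y$, so

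$$
H(x,y)\ge\varphi_k(x,y)\ge g(x,y)-\varepsilon .
$$

It remains to prove that $H$ is u.s.c. in $x$. Put

$$
\psi_k=\operatorname{cav}\max\{H_k,g_k\}.
$$

This function is u.s.c. in $x$ by Lemma 1. It majorizes $\varphi_i$ for $i\le k$, and also for $i>k$, since then $\varphi_i\le g_i\le g_k$. Being concave in $x$, it majorizes $H$.

Fix $(x,y)$ and $\varepsilon>0$ again. Choose an affine function $b$ with $b\ge H(\cdot,y)$ on $F_x$ and $b(x)=H(x,y)$. We have just shown that $g\le H$. Hence the sets $\{z\in F_x\mid g_k(z,y)<b(z)+\varepsilon\}$ form an increasing open cover of the compact set $F_x$. For some $k$, therefore, $\max\{H_k,g_k\}(\cdot,y)\le b+\varepsilon$ on $F_x$, and so $\psi_k(x,y)\le H(x,y)+\varepsilon$. Thus $H=\inf_k\psi_k$, which is u.s.c. in $x$.

**COROLLARY.** *Let $P$, $Q$ and $K\in\mathcal S$ be bounded. Then*

$$
\min_H\ \sup_{P\times Q}|K-H|=\tfrac12\sup_{X\times Y}(\overline K-\underline K),
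$$

*where $H$ ranges over the completely closed functions.*

**PROOF.** For $K_0=K-\varepsilon$ and $K_1=K+\varepsilon$, with $\varepsilon\ge0$, condition (6.1) says that $\overline K-\underline K\le2\varepsilon$.

We do not know to what extent the boundedness assumptions in this section can be removed.

## 7. Minimax theorems.

Let $L$ be a closed proper saddle-function on $R^m\times R^n$ in the sense of [6]. Its conjugates have a common kernel $K$. This is a finite concave-convex function on a product $P\times Q$ of relatively open convex sets, namely the relative interior of their effective domain. By [6, Theorems 3 and 4], every such $K$ arises from exactly one minimax equivalence class of functions $L$, and

$$
\underline\omega_L=-\overline K,\qquad\overline\omega_L=-\underline K\qquad\text{on }\operatorname{cl}P\times\operatorname{cl}Q.
\tag{7.1}
$$

Outside this product both values are infinite. We let $X$ and $Y$ be the relative boundaries of $P$ and $Q$. When they are non-empty, the preceding sections apply within the affine hulls.

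We say that two closed proper saddle-functions are *within $\varepsilon$* of each other if the lower members of their classes satisfy $\underline L-\varepsilon\le\underline L'\le\underline L+\varepsilon$. Finite saddle-functions are closed, and for them this means $|L-L'|\le\varepsilon$. Conjugacy reverses order and changes the sign of an added constant, while the closure operations preserve order and commute with the addition of constants. Hence $L$ and $L'$ are within $\varepsilon$ if and only if the corresponding kernels $K$ and $K'$ have the same domain and $|K-K'|\le\varepsilon$.

**THEOREM 7.** *Let $L$ be any closed proper saddle-function on $R^m\times R^n$, with $P,Q,X,Y$ as above.*

(a) *For every $\varepsilon>0$ there is a closed proper saddle-function $L'$ within $\varepsilon$ of $L$ such that*

$$
\underline\omega_{L'}=\underline\omega_L-\varepsilon,\qquad
\overline\omega_{L'}=\overline\omega_L+\varepsilon\qquad\text{throughout } X\times Y.
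$$

(b) *Suppose that $L$ has a finite saddle-value. In order that, for some $\varepsilon>0$, every closed proper saddle-function within $\varepsilon$ of $L$ have a saddle-value, it is necessary and sufficient that $0\in P$ or $0\in Q$.*

**PROOF.** Part (a) is trivial if the corner is empty. Otherwise apply Theorem 1 to $[K-\varepsilon,K+\varepsilon]$ and use (7.1).

In (b), finiteness of the saddle-value gives $(0,0)\in\operatorname{cl}P\times\operatorname{cl}Q$. If $0\notin P$ and $0\notin Q$, the origin is a corner point, and (a) shows that the minimax equality can be destroyed for every $\varepsilon$. The sufficiency is Rockafellar's criterion. Every $L'$ within $\varepsilon$ of $L$ has the same sets $P$ and $Q$, and its two values in (7.1) agree outside the corner.

For bounded open $P$ and $Q$, the saddle-function corresponding to $K=0$ is

$$
h(u,v)=\inf_{x\in P}x\cdot u+\sup_{y\in Q}y\cdot v .
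$$

The bounded members of $\mathcal S$ therefore correspond exactly to the finite saddle-functions $L$ for which $L-h$ is bounded.

**THEOREM 8.** *Let $P$ and $Q$ be bounded and open, let $L$ be a finite saddle-function with $L-h$ bounded, and let $\varepsilon\ge0$. The following are equivalent:*

(a) *$\overline\omega_L-\underline\omega_L\le2\varepsilon$ on $\operatorname{cl}P\times\operatorname{cl}Q$;*

(b) *there is a finite saddle-function $L'$ with $|L'-L|\le\varepsilon$ such that $\underline\omega_{L'}=\overline\omega_{L'}$ on $\operatorname{cl}P\times\operatorname{cl}Q$.*

**PROOF.** By (7.1) and the preceding remarks, this is the corollary to Theorem 6.

Our last theorem shows that, when $P$ and $Q$ are balls, smoothness of $L$ imposes no further restriction on the two values.

**THEOREM 9.** *Let $X$ and $Y$ be the unit spheres of $R^m$ and $R^n$, and let $\alpha\le\beta$ be bounded functions on $X\times Y$. There is a finite saddle-function $L$ such that $L(u,v)+|u|-|v|$ is bounded and*

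$$
\underline\omega_L=\alpha,\qquad\overline\omega_L=\beta\qquad\text{on } X\times Y
$$

*if and only if $\{\alpha>c\}\in\mathcal U$ and $\{\beta<c\}\in\mathcal L$ for every real $c$. In that case $L$ can be chosen real-analytic.*

**PROOF.** Here $h(u,v)=|v|-|u|$. The equivalence follows from (7.1) and Theorem 3, with $f=-\beta$ and $g=-\alpha$.

Given such an $L$, say with $|L-h|\le M$, let $L'$ be its convolution with the standard Gaussian density on $R^m\times R^n$. A convex function at bounded distance from the norm has Lipschitz constant at most $1$. Hence $L$ is $1$-Lipschitz in each variable. So is $L'$, which is a real-analytic saddle-function with $L'-L$ bounded. We show that $L$ and $L'$ have the same values (1.2) on $X\times Y$.

Any subgradient $z$ of $L(u,\cdot)$ at $v\neq0$ satisfies $|z|\le1$ and

$$
z\cdot v\ge L(u,v)-L(u,0)\ge|v|-2M.
$$

Therefore $\bigl|z-v/|v|\bigr|^2\le4M/|v|$. With the dual estimate, this shows that for fixed $u'$ and $v'$

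$$
L(u+u',v+v')-L(u,v)+u'\cdot\frac u{|u|}-v'\cdot\frac v{|v|}\longrightarrow0
$$

as $\min\{|u|,|v|\}\to\infty$. The expression is bounded in absolute value by $2(|u'|+|v'|)$, and its linear terms have Gaussian mean zero. By dominated convergence,

$$
\sup_{|u|\ge r,\ |v|\ge r}|L'(u,v)-L(u,v)|\longrightarrow0\qquad(r\to\infty).
\tag{7.2}
$$

Now let $x$ and $y$ be unit vectors. By the Lipschitz bound, $L(u,v)-x\cdot u-y\cdot v$ does not decrease when $u$ moves in the direction $-x$, and does not increase when $v$ moves in the direction $y$. Both values in (1.2) are thus unchanged if the variables are restricted to $|u|\ge r$ and $|v|\ge r$. The same is true for $L'$, and the assertion follows from (7.2).

**EXAMPLE.** Let $m=n=2$, and consider the finite saddle-functions $L$ for which $L(u,v)+|u|-|v|$ is bounded. For unit vectors $x$ and $y$, form the game with payoff

$$
L(u,v)-x\cdot u-y\cdot v .
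$$

By Theorems 4 and 9 and Corollary 2 of § 5, there is a real-analytic $L$ for which this game fails to have a value exactly when the angle between $x$ and $y$ is a rational multiple of $\pi$. There is no $L$ in the class, analytic or not, for which the game has a value exactly at those angles, because the irrational multiples of $\pi$ do not form an $F_\sigma$.
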